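\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bfseries Over-parametrization is necessary for learning image
classifiers via stochastic gradient descent at the optimal rate\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Classification of images with $d$ pixels from $n$ observations is studied in
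the $(p,C)$-smooth hierarchical max-pooling model. A classifier with the
optimal rate $n^{-p/(2p+4)}$ can be described by $O(n^{4/(2p+4)})$ bits, but it
is shown that finding one takes many more. If a training procedure passes $E$
times through the data in a fixed order and carries $S$ bits from one step to
the next, then its worst-case error is at least the minimax error for the sample
size $\min\{n,ES/d\}$. This holds up to a power of $nd$ whose exponent
decreases exponentially in the level of the model, and for few passes it is
matched by an upper bound. Consequently, stochastic gradient descent with finite
precision and few such passes attains the optimal rate only if the number of
trainable weights is nearly the number of pixels in the whole training set. The
result applies to every architecture, loss function and optimizer, and it uses
no complexity assumption.

\section{Introduction}

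\subsection{Scope of the paper}

The networks used for image classification have many more weights than are
needed to represent a good classifier. The statistical theory of convolutional
neural networks (CNNs) shows the same discrepancy. In the hierarchical
max-pooling model of Kohler, Krzy\.zak and Walter (2022), an empirical risk
minimizer with far fewer than $n$ weights converges at a rate whose exponent
does not depend on the size of the images. Kohler, Krzy\.zak and S\"anger (2024)
proved that stochastic gradient descent (SGD) also achieves a rate of this kind,
but their network combines more than $e^{2n^{1.5}}$ CNNs. Such results show that
over-parametrization is sufficient. They leave open whether it is only a device
of the proof, which a finer analysis or a better architecture would remove.

We show that it cannot be removed. The trainable weights of a network have two
roles. They describe the classifier, and they are all that SGD remembers of the
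observations it has seen. In the hierarchical max-pooling model the second role
is far more demanding than the first: in the worst case, a network trained for
few epochs can make use of hardly more images than could be stored, pixel by
pixel, in its weights.

\subsection{Pattern recognition}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair consisting
of an image in $[0,1]^{d_1\times d_2}$ and a label in $\{-1,1\}$. We write
$d=d_1d_2$ for the number of pixels, $\mathcal D_n$ for the sequence of the $n$
observations, and
\[
\eta(x)=\PROB\{Y=1\mid X=x\}
\]
for the a posteriori probability. The misclassification probability is smallest
for the rule $f^*$ which predicts $1$ exactly when $\eta(x)\ge 1/2$. We measure
the quality of a classifier $\hat C_n$ computed from $\mathcal D_n$ by its
\emph{excess risk}
\[
\PROB\{\hat C_n(X)\ne Y\}-\PROB\{f^*(X)\ne Y\}
=\EXP\left\{|2\eta(X)-1|\cdot 1_{\{\hat C_n(X)\neq f^*(X)\}}\right\}.
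\]

\subsection{Main results}

We consider all procedures which read the observations one at a time, in the
same order in each of $E$ epochs, and retain $S$ bits between two steps. For SGD
with $W$ trainable weights of $b$ bits each, $S=bW$. Let $\Risk(n,E,S)$ be the
smallest worst-case excess risk of such a procedure in the $(p,C)$-smooth
hierarchical max-pooling model of level $l$. Theorem \ref{th2} states that
\[
\Risk(n,E,S)\ \gtrsim\ \min\left\{n,\frac{E\cdot S}{d}\right\}^{-\frac{p}{2p+4}}
\qquad\text{and}\qquad
\Risk(n,1,S)\ \lesssim\ \min\left\{n,\frac{S}{d}\right\}^{-\frac{p}{2p+4}}
\]
for $S\ge d$. The lower bound holds up to logarithms and a factor
$(nd)^{O(p/2^l)}$, and the upper bound holds up to a logarithm. Thus if
$d\asymp n^\alpha$, $S\asymp n^\beta$ and $E=n^{o(1)}$, the best exponent of
convergence tends to
\[
\frac{p}{2p+4}\cdot\min\{1,(\beta-\alpha)_+\}
\qquad (l\to\infty).
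\]
In particular, let $\delta>0$ and let $l$ be sufficiently large. Then SGD with
$E\cdot b=n^{o(1)}$ can attain the optimal rate only if
\[
W\ \ge\ n^{1-\delta}\cdot d .
\]
For images of fixed size this is nearly the sample size. For $\alpha>\delta$ it
exceeds the sample size by a power of $n$.

Theorem \ref{th3} gives a weaker bound which is valid for every order of
access to the data, including reshuffling and adaptive sampling. With $t_n$
steps, the excess risk is at least of order $(t_nS)^{-p/(2p+4^l)}$ for some
image size.

The lower bound in Theorem \ref{th2} rests on a general result, Theorem
\ref{th1}. It says that a procedure with small memory cannot distinguish weakly
biased observations from pure noise, even in many passes, if the directions of
the biases have limited independence.

\subsection{Discussion of related results}

Rates for empirical risk minimizers in the hierarchical max-pooling model are
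due to Kohler, Krzy\.zak and Walter (2022) for the squared loss and to Kohler and
Langer (2025) for the logistic loss. Over-parametrized CNNs trained by gradient
methods were analyzed by Kohler, Krzy\.zak and Walter (2024) in an
average-pooling model, and by Kohler, Krzy\.zak and S\"anger (2024) in the
present model. The latter obtain the rate $n^{-\min\{p/(4p+8),1/8\}}$ up to
logarithms. These papers give no lower bound on the size of the trained network.

Bubeck and Sellke (2021) showed that about $nd$ parameters are needed to
interpolate noisy labels by a function with a small Lipschitz constant. Their
result concerns the representation of an interpolant. We require neither
interpolation nor robustness, and in our setting the final classifier can be
small.

That memory requirements may explain over-parametrization was proposed in the two
papers closest to ours. Brown, Bun and Smith (2022) exhibit classes of
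classifiers, described by $\kappa$ bits, for which learning to constant error in
one pass needs about $d\kappa\cdot(\kappa/n)$ bits. They leave several passes as
an open problem. Dudeja and Hsu (2024) bound the product of sample size, number
of passes and memory from below for tensor PCA and related problems, using
communication complexity as in Shamir (2014) and Dagan and Shamir (2018). In both
papers the memory bound decays like $1/n$. Here $\kappa=n^{4/(2p+4)}$, so even a
bound of the form $d\kappa$ would be polynomially smaller than $nd$. For
classical smoothness classes there is no such effect: Quan and Lin (2024) attain
the optimal rate in one pass with a memory of the order of the number of
coefficients of the estimate.

Memory bounds which persist for very large samples go back to Raz (2018), who
treated parities. Kol, Raz and Tal (2017) extended them to sparse parities.
Several passes over noise-free data were treated by Garg, Raz and Tal (2019), by
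Lyu et al.\ (2023) and in the preprint [P1]. For labels with bias $\epsilon$, Garg
et al.\ (2021) gained a factor $1/\epsilon$ and conjectured the factor
$1/\epsilon^2$, which was recently established for one pass in [P2] and [P3].
Nonparametric rates are decided at polynomially small $\epsilon$. To reach $nd$
we need, in one bound, the factor $1/\epsilon^2$, a factor for the length of an
observation, and a loss which is only linear in the number of passes. We also need
a hypothesis weak enough to be met inside a fixed smooth model. To our
knowledge Theorem \ref{th1} is the first result with these properties, and its
proof does not use the results just mentioned.

The principle that limited independence plus noise deceives computations with
small memory is due to Haramaty, Lee and Viola (2018) and Forbes and Kelley
(2018). From them we take the idea of separating low and high degrees. Recursive
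halving of the input goes back to Nisan (1992), and hypercontractivity was used
for streaming lower bounds by, among others, Kapralov and Krachun (2019). The
step which we believe to be new is the one-sided induction in the proof of
Theorem \ref{th1}. It bounds a likelihood ratio from below by its part of low
degree, without ever estimating its part of high degree. A single observation in
Theorem \ref{th1} has the hide-and-seek distribution of Shamir (2014).

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The components of a vector
$z$ are $z^{(i)}$, its Euclidean norm is $\|z\|$, and $\log$ is the natural
logarithm. For a real random variable $V$ we set
$\|V\|_r=(\EXP|V|^r)^{1/r}$. Random variables are \emph{$L$-wise independent} if
every subfamily with at most $L$ members is independent. The field with $q$
elements is $\mathbb F_q$. The positive constants $c_1,c_2,\dots$ depend only on
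the parameters $p$, $C$ and $l$ of the model.

\subsection{Outline}

Section \ref{se2} presents the general result. Section \ref{se3} defines the model and
the training procedures and states the bounds for image classification. All
proofs are given in Section \ref{se4}.

\section{A general result}
\label{se2}

\begin{definition}
\label{de1}
Let $\Z$ be a set and $n,E,S\in\N$. An \textbf{$(E,S)$-procedure} on $\Z^n$
consists of an initial state $w_0\in\{0,1\}^S$ and maps
\[
\Phi_{e,t}:\{0,1\}^S\times\Z\to\{0,1\}^S\qquad(e\in[E],\ t\in[n]).
\]
On the input $z=(z_1,\dots,z_n)$ it starts with $w=w_0$. In each epoch
$e=1,\dots,E$ it replaces $w$ by $\Phi_{e,t}(w,z_t)$ for $t=1,\dots,n$ in turn.
The last state is denoted by $\Phi(z)$.
\end{definition}

In this section we take, for some $D\in\N$,
\[
\Z=\{-1,1\}^D,\qquad \A=\{-1,1\}\times[D],
\]
and we set $z[a]=\sigma\cdot z^{(i)}$ for $z\in\Z$ and $a=(\sigma,i)\in\A$. Thus
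$a$ selects one component and a sign. Throughout the paper, $U_1,U_2,\dots$ are
uniformly distributed on $\Z$ and independent of each other and of everything
else.

\begin{theorem}
\label{th1}
Let $n\ge2$ and $D,E,S,J\in\N$. Set $Q=2\lceil\log_2n\rceil$ and let
$0<\epsilon\le1/(4Q^2)$. Let $a_1,\dots,a_n$ be $QJ$-wise independent and
uniformly distributed on $\A$. Given $a_1,\dots,a_n$, let $Z_1,\dots,Z_n$ be
independent with
\begin{equation}
\label{eq1}
\PROB\{Z_t=z\mid a_1,\dots,a_n\}=2^{-D}\,(1+\epsilon\cdot z[a_t])\qquad(z\in\Z).
\end{equation}
Then every $(E,S)$-procedure and every $F\subseteq\{0,1\}^S$ satisfy
\[
\big|\PROB\{\Phi(Z_1,\dots,Z_n)\in F\}-\PROB\{\Phi(U_1,\dots,U_n)\in F\}\big|
\le 2^{-J+3Q+32\,Q^3\epsilon^2ES/D}.
\]
\end{theorem}

\head{Remark 1.}
An observation occupies $D$ bits and carries about $\epsilon^2$ bits of
information on $a_t$. By storing observations, a procedure therefore collects
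about $\epsilon^2S/D$ bits of information per epoch. Theorem \ref{th1} says that
no procedure detects anything until $E$ times this quantity reaches $J$, up to
logarithmic factors. The number of observations enters only through its
logarithm.

\section{Image classification with a bounded number of trainable weights}
\label{se3}

\subsection{The hierarchical max-pooling model}

Let $p\ge1$ and $C>0$. A function $g:\R^4\to\R$ is \emph{$(p,C)$-smooth} if its
partial derivatives of order $\lceil p\rceil-1$ exist and are H\"older continuous
with exponent $p-\lceil p\rceil+1$ and constant $C$. Let $\mathcal G$ be the set
of $(p,C)$-smooth functions $g:\R^4\to[0,1]$. The following model is that of
Kohler, Krzy\.zak and Walter (2022), in the form used by Kohler, Krzy\.zak and
S\"anger (2024).

\begin{definition}
\label{de2}
\textbf{a)} A function on $[0,1]^{2\times2}$ is \textbf{hierarchical of level $1$}
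if it is the restriction of some $g\in\mathcal G$. For $l\ge2$, a function $f$ on
$[0,1]^{2^l\times2^l}$ is \textbf{hierarchical of level $l$} if
\[
f(x)=g\big(f_1(x_1),f_2(x_2),f_3(x_3),f_4(x_4)\big),
\]
where $g\in\mathcal G$, $x_1,\dots,x_4$ are the quadrants of $x$, and
$f_1,\dots,f_4$ are hierarchical of level $l-1$.

\noindent
\textbf{b)} Let $d_1,d_2\ge2^l$. A \textbf{window} is a square of
$2^l\times2^l$ adjacent pixels of the image. A function $\eta$ on
$[0,1]^{d_1\times d_2}$ satisfies the \textbf{$(p,C)$-smooth hierarchical
max-pooling model of level $l$} if, for some $f$ which is hierarchical of level
$l$,
\[
\eta(x)=\max\{f(x_I):I\text{ is a window}\}.
\]
Here $x_I$ is the restriction of $x$ to $I$.
\end{definition}

We denote by $\mathcal P$ the set of all distributions of $(X,Y)$ whose a
posteriori probability satisfies this model.

\subsection{Definition of the training procedures}

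An \emph{$(E,S)$-classifier} is a rule
\[
\hat C_n(x)=\Gamma(\Phi(\mathcal D_n),x)\in\{-1,1\},
\]
where $\Phi$ is an $(E,S)$-procedure whose inputs are the pairs $(X_t,Y_t)$. The
initial state and the maps $\Phi_{e,t}$ and $\Gamma$ are arbitrary, subject to
measurability. They may depend on a random element $\omega$ which is independent
of $\mathcal D_n$ and $(X,Y)$. We set
\[
\Risk(n,E,S)=\inf_{\hat C_n}\ \sup_{\mathcal P}\
\Big(\PROB\{\hat C_n(X)\ne Y\}-\PROB\{f^*(X)\ne Y\}\Big),
\]
where the infimum is over all $(E,S)$-classifiers.

To see that this covers SGD, let $f_\vartheta$ be any network with $W$ trainable
weights, each stored with $b$ bits, and let $\varphi$ be any loss function. The
step
\[
\vartheta\ \longmapsto\
\mathrm{round}\Big(\mathrm{Proj}\big(\vartheta-\lambda_{e,t}\cdot
\nabla_\vartheta\,\varphi(Y_t\cdot f_\vartheta(X_t))\big)\Big),
\]
with or without the projection, is a map $\Phi_{e,t}$ with $S=bW$. Momentum,
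Adam, averaging of iterates and accumulation of gradients over batches of any
size need a constant number of further arrays of $W$ numbers. Random
initialization, dropout and an initial shuffle of the data are absorbed in
$\omega$. Neither the weights which are not trained nor the computations within
a step are counted.

We also consider classifiers with \emph{free access}, $t_n$ steps and $S$ bits.
They are defined in the same way, except that there are $t_n$ steps in total,
and the index of the observation read in a step may be any function of the
number of the step, of $\omega$ and of the current state.

\subsection{Main result}

In the following, $C_0=C_0(p)$ is the constant of Lemma \ref{le3}, and
\[
k=4^{l-1},\qquad d_0=4^{l+3}\cdot k^k .
\]

\begin{theorem}
\label{th2}
Let $p\ge1$, $C\ge C_0$ and $l\ge2$. Let $n\ge2$, $E,S\in\N$ and
$d_1,d_2\ge2^l$ with $d=d_1d_2\ge d_0$.

\noindent\textbf{a)} Set
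\[
n_*=\min\left\{n,\frac{E\cdot S}{d}\right\}
\qquad\text{and}\qquad
\Lambda=(n^2d)^{2/2^l}\cdot(\log(nd))^4 .
\]
Then
\[
\Risk(n,E,S)\ \ge\ c_1\cdot
\min\left\{(\Lambda\cdot n_*)^{-\frac{p}{2p+4}},\ \Lambda^{-\frac p4}\right\}.
\]

\noindent\textbf{b)} We have
\[
\Risk(n,E,S)\ \le\ \Risk(n,1,S)\ \le\ c_2\cdot
\min\left\{n,\frac{S}{d\cdot\log n}\right\}^{-\frac{p}{2p+4}} .
\]

\noindent\textbf{c)} If $S\ge c_3\cdot n^{4/(2p+4)}$ and
$E\ge\exp(c_3\cdot n^{4/(2p+4)})$, then
$\Risk(n,E,S)\le c_2\cdot n^{-p/(2p+4)}$.
\end{theorem}

\begin{corollary}
\label{co1}
Let $\alpha\ge0$, $\delta>0$ and
$2^{l-1}>(2+\alpha)\cdot\max\{1/\delta,(p+2)/2\}$. In the setting of Theorem
\ref{th2}, let the image size depend on $n$ with $d=O(n^\alpha)$. If
\[
\Risk(n,E_n,S_n)\le n^{-\frac{p}{2p+4}+o(1)},
\]
then $E_n\cdot S_n\ge n^{1-\delta}\cdot d$ for all sufficiently large $n$.
Conversely, $E_n=1$ and $S_n=\lceil n\,d\log n\rceil$ suffice for the rate
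$n^{-p/(2p+4)}$.
\end{corollary}

\head{Remark 2.}
The rate $n^{-p/(2p+4)}$ is the minimax rate for a single $(p,C)$-smooth function
of four variables (Yang (1999)). Part c) shows that $O(n^{4/(2p+4)})$ bits
describe a classifier with this rate, whatever the image size. The lower bound
therefore reflects the cost of training and not that of representation. Part c)
also shows that the number of epochs has to appear in it.

\head{Remark 3.}
The distributions used for part a) all have the same law of $X$. The bound thus
remains true if this law is known, for instance from unlimited unlabelled data.
Above the first level, these distributions use only arithmetic means, so the
bound already holds for max-pooling of an additive function of $2\times2$ blocks.
Since computation is not restricted, it also applies to networks with
exponentially many frozen weights.

\medskip
Our last result makes no assumption on the order of the data.

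\begin{theorem}
\label{th3}
Let $p,C,l,d_1,d_2$ be as in Theorem \ref{th2} and let $n,t_n,S\in\N$. Every
classifier with free access, $t_n$ steps and $S$ bits satisfies
\[
\sup_{\mathcal P}\Big(\PROB\{\hat C_n(X)\ne Y\}-\PROB\{f^*(X)\ne Y\}\Big)
\ \ge\ c_4\cdot\min\left\{\sqrt{\frac{d}{t_n\cdot S}},\ d^{-p/4^l}\right\}.
\]
\end{theorem}

\head{Remark 4.}
For $d\asymp(t_nS)^{4^l/(2p+4^l)}$ this bound has the order
$(t_nS)^{-p/(2p+4^l)}$. Suppose that the number of weights and the number of steps
are chosen independently of the image size, as in Kohler, Krzy\.zak and S\"anger
(2024). Suppose also that the excess risk is uniformly at most $n^{-\gamma}$
times a power of $\log(nd)$. Then
$t_nS\ge n^{\gamma(2p+4^l)/p-o(1)}$. Hence no polynomial in $n$ of fixed degree
bounds the cost of achieving a fixed $\gamma>0$ at all levels.

\head{Remark 5.}
We point out four limitations. First, Theorem \ref{th2} a) assumes the same order
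in all epochs. It restricts every guarantee which is to hold for arbitrary
permutations, as that of Kohler, Krzy\.zak and S\"anger (2024) does. For
independent reshuffling, however, we prove only Theorem \ref{th3}. Second, some
bound on the precision is indispensable, because one real number can encode the
whole sample. Third, the procedures in b) and c) are not gradient methods. They
show that the lower bound cannot be substantially improved on the basis of
memory alone, and SGD may need still more weights. Finally, the results are
worst-case and asymptotic: $d_0$ is very large, and for fixed $l$ the factor
$\Lambda$ separates a) from b).

\section{Proofs}
\label{se4}

\subsection{Proof of Theorem \ref{th1}}

For a finite index set $V$, let $\mu$ denote the uniform distribution on $\Z^V$
and let $U_V=(U_t)_{t\in V}$. For $0<\rho\le1$ and $h:\Z^V\to[0,\infty)$ set
\[
(\T_\rho h)(a)=\EXP\Big\{h(U_V)\prod_{t\in V}(1+\rho\cdot U_t[a_t])\Big\}
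\qquad(a\in\A^V).
\]
We will use the following well-known inequality. Let $h:\Z\to[0,\infty)$ satisfy
$\EXP h(U_1)=1$, and set $b=\EXP\{h(U_1)\,U_1\}\in[-1,1]^D$ and
$\mathrm{Ent}(h)=\EXP\{h(U_1)\log h(U_1)\}$. Then
\begin{equation}
\label{eq2}
\|b\|^2\le2\cdot\mathrm{Ent}(h).
\end{equation}
Indeed, Jensen's inequality for the probability measure $h\,d\mu$ gives
\[
\|b\|^2-\mathrm{Ent}(h)
=\int_{\{h>0\}}\log\frac{e^{\langle b,z\rangle}}{h(z)}\;h(z)\,\mu(dz)
\le\log\EXP e^{\langle b,U_1\rangle}\le\frac{\|b\|^2}{2}.
\]
The first lemma turns (\ref{eq2}) into a hypercontractive inequality, in the
spirit of Ahlswede and G\'acs (1976).

\begin{lemma}
\label{le1}
Let $Q\ge2$ and $0<\rho\le1/Q$, and assume that $\theta=2Q\rho^2/D\le1/2$. Then
every $h:\Z^V\to[0,\infty)$ satisfies
\[
\|\T_\rho h\|_Q\le\|h\|_{1/(1-\theta)},
\]
where the norms refer to the uniform distributions on $\A^V$ and $\Z^V$.
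\end{lemma}

\head{Proof.}
Set $\beta=1/(1-\theta)$, so that $1<\beta\le2\le Q$. First let $|V|=1$. We may
assume $\EXP h(U_1)=1$. With $b$ as above,
$(\T_\rho h)(\sigma,i)=1+\rho\sigma b^{(i)}$. Using $\cosh x\le1+x^2$ for
$|x|\le1$ and (\ref{eq2}), we obtain
\[
\|\T_\rho h\|_Q^Q\le\frac1D\sum_{i=1}^D\cosh(Q\rho\,b^{(i)})
\le1+\frac{Q^2\rho^2}{D}\|b\|^2\le\exp\big(Q\theta\cdot\mathrm{Ent}(h)\big).
\]
On the other hand, by Jensen's inequality,
\[
\log\|h\|_\beta=\frac1\beta\log\int h^{\beta-1}\,h\,d\mu
\ge\frac{\beta-1}{\beta}\,\mathrm{Ent}(h)=\theta\cdot\mathrm{Ent}(h).
\]
This proves the case $|V|=1$.

For $|V|>1$ write $\T_\rho=\T'\T''$, where $\T'$ acts on one coordinate $z'$ and
$\T''$ acts on the others, $z''$. Both operators preserve nonnegativity. We apply
the case $|V|=1$, then Minkowski's integral inequality (which uses
$\beta\le Q$), and then induction on $|V|$:
\[
\|\T'\T''h\|_Q
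\le\Big\|\,\|\T''h\|_{L_\beta(z')}\Big\|_{L_Q(a'')}
\le\Big\|\,\|\T''h\|_{L_Q(a'')}\Big\|_{L_\beta(z')}
\le\|h\|_\beta .
\]
\eop

For the rest of this subsection the assumptions of Theorem \ref{th1} are in
force, and
\[
\rho=4\sqrt Q\,\epsilon,\qquad\theta=\frac{2Q\rho^2}{D}=\frac{32\,Q^2\epsilon^2}{D}.
\]
Since $Q\ge2$ and $\epsilon\le1/(4Q^2)$, we have $\rho\le1/Q$ and
$\theta\le1/2$. For $V\subseteq[n]$, a nonempty set $A\subseteq\Z^V$ and $j\ge0$
define the functions
\[
P_{A,j}(a)=\frac{\epsilon^j}{|A|}\sum_{z\in A}\ \sum_{V'\subseteq V,\,|V'|=j}\
\prod_{t\in V'}z_t[a_t],
\qquad
r_A=\sum_{j\ge0}P_{A,j},
\qquad
\bar r_A=\sum_{j=0}^JP_{A,j}.
\]
Then $r_A=\T_\epsilon1_A/\mu(A)\ge0$, and by (\ref{eq1})
\begin{equation}
\label{eq3}
\PROB\{(Z_t)_{t\in V}\in A\mid a_1,\dots,a_n\}=\mu(A)\cdot r_A(a).
\end{equation}
From now on these functions are evaluated at the random variables
$(a_t)_{t\in V}$ of Theorem \ref{th1}.

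\begin{lemma}
\label{le2}
We have $\|P_{A,j}\|_Q\le4^{-j}\mu(A)^{-\theta}$ for $0\le j\le J$. Moreover,
$\|\bar r_A\|_Q\le2\mu(A)^{-\theta}$ and $\EXP\,\bar r_A=1$.
\end{lemma}

\head{Proof.}
Since $Q$ is even, $|P_{A,j}|^Q=P_{A,j}^Q$. For $j\le J$ this is a sum of terms
each of which depends on at most $QJ$ of the $a_t$, and the same is true of
$P_{A,j}$. In computing their expectations we may therefore assume that the
$a_t=(\sigma_t,i_t)$ are independent.

For fixed $(i_t)$, the function $P_{A,j}$ is a homogeneous multilinear polynomial
of degree $j$ in the signs $\sigma=(\sigma_t)$. Hence $\EXP P_{A,j}=0$ for
$1\le j\le J$, while $P_{A,0}=1$. This gives $\EXP\,\bar r_A=1$. Set
\[
g=\frac{\T_\rho1_A}{\mu(A)}=\sum_{j\ge0}(4\sqrt Q)^jP_{A,j}.
\]
The terms of this sum are orthogonal in $L_2(\sigma)$. Bonami's inequality
(O'Donnell (2014), Theorem 9.21) states that $\|P\|_Q\le(Q-1)^{j/2}\|P\|_2$ for
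every polynomial $P$ of degree at most $j$ in independent uniform signs. Thus
\[
\|P_{A,j}\|_{L_Q(\sigma)}\le Q^{j/2}\|P_{A,j}\|_{L_2(\sigma)}
\le4^{-j}\|g\|_{L_2(\sigma)}\le4^{-j}\|g\|_{L_Q(\sigma)} .
\]
Now take the $L_Q$ norm with respect to $(i_t)$. Lemma \ref{le1} yields
$\|g\|_Q\le\mu(A)^{1-\theta}/\mu(A)$, which proves the first assertion. The bound
on $\bar r_A$ follows from it by the triangle inequality.
\eop

Lemma \ref{le2} says nothing about $P_{A,j}$ for $j>J$. The following proof
avoids these terms by using the structure of the sets which a procedure can
define.

\head{Proof of Theorem \ref{th1}.}
Set $K=2^{ES}$ and $H=\lceil\log_2n\rceil$, so that $H+1\le Q$.

The \emph{first step} is a decomposition into product sets. Let $V\subseteq[n]$ be
a nonempty interval and let $v,w\in(\{0,1\}^S)^E$. Define $A_V(v,w)$ as the set of
all $z\in\Z^V$ such that, for every $e\in[E]$, the maps $\Phi_{e,t}(\cdot,z_t)$
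$(t\in V)$, applied in increasing order of $t$, take the state $v_e$ to the state
$w_e$. We call the nonempty sets of this form the \emph{cells} of $V$.

Split $V$ into a left interval $V'$ and a right interval $V''$. Sorting the inputs
by the $E$ states $y$ which are reached at the end of $V'$ gives the disjoint
union
\[
A_V(v,w)=\bigcup_{y}A_{V'}(v,y)\times A_{V''}(y,w).
\]
After empty terms have been omitted, every cell $A$ of $V$ is thus a disjoint
union of at most $K$ sets $A'_y\times A''_y$, where $A'_y$ and $A''_y$ are cells of
$V'$ and $V''$. The weights $\pi_y=\mu(A'_y)\mu(A''_y)/\mu(A)$ sum to one, so by
concavity
\begin{equation}
\label{eq4}
\sum_y\pi_y\,\big(\mu(A'_y)\mu(A''_y)\big)^{-\theta}
=\mu(A)^{-\theta}\sum_y\pi_y^{1-\theta}\le K^\theta\mu(A)^{-\theta}.
\end{equation}
The definition of $P_{A,j}$ gives
$P_{A,j}=\sum_y\pi_y\sum_{j'+j''=j}P_{A'_y,j'}P_{A''_y,j''}$. Consequently
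\begin{equation}
\label{eq5}
r_A=\sum_y\pi_y\,r_{A'_y}r_{A''_y}
\qquad\text{and}\qquad
\bar r_A=\sum_y\pi_y\,\big(\bar r_{A'_y}\bar r_{A''_y}-\Omega_y\big),
\end{equation}
where
\[
\Omega_y=\sum_{j',j''\le J,\ j'+j''>J}P_{A'_y,j'}\,P_{A''_y,j''}.
\]
Each factor in $\Omega_y$ has degree at most $J$. By Lemma \ref{le2} and H\"older's
inequality,
\begin{equation}
\label{eq6}
\|\Omega_y\|_{Q/2}
\le\big(\mu(A'_y)\mu(A''_y)\big)^{-\theta}\sum_{j'=1}^J\ \sum_{j''>J-j'}4^{-j'-j''}
\le2^{-J}\big(\mu(A'_y)\mu(A''_y)\big)^{-\theta}.
\end{equation}

The \emph{second step} is a pointwise recursion. Let $\tilde r_A$ be the point of
the interval $[0,r_A]$ which is closest to $\bar r_A$, and set
\[
\Delta_A=|\bar r_A-\tilde r_A| .
\]
Note that $0\le\tilde r_A\le|\bar r_A|$. By the first identity in (\ref{eq5}), the
number $\sum_y\pi_y\tilde r_{A'_y}\tilde r_{A''_y}$ lies in $[0,r_A]$. Its distance
from $\bar r_A$ is therefore at least $\Delta_A$. We also have
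\[
\bar r_{A'_y}\bar r_{A''_y}-\tilde r_{A'_y}\tilde r_{A''_y}
=(\bar r_{A'_y}-\tilde r_{A'_y})\,\bar r_{A''_y}
+\tilde r_{A'_y}\,(\bar r_{A''_y}-\tilde r_{A''_y}).
\]
Together with the second identity in (\ref{eq5}) this shows
\begin{equation}
\label{eq7}
\Delta_A\le\sum_y\pi_y\Big(\Delta_{A'_y}\,|\bar r_{A''_y}|
+|\bar r_{A'_y}|\,\Delta_{A''_y}+|\Omega_y|\Big).
\end{equation}

The \emph{third step} is to prove, by induction on $i\in\{0,\dots,H\}$, that every
cell $A$ of an interval $V$ with $|V|\le2^i$ satisfies
\begin{equation}
\label{eq8}
\|\Delta_A\|_{Q/(i+1)}\le(5K^\theta)^i\cdot2^{-J}\cdot\mu(A)^{-\theta}.
\end{equation}
If $|V|=1$, then $\bar r_A=r_A$ because $J\ge1$, and so $\Delta_A=0$. Otherwise
$i\ge1$, and we split $V$ into two nonempty intervals of length at most $2^{i-1}$.
We have $1\le Q/(i+1)\le Q/2$. H\"older's inequality, the induction hypothesis and
Lemma \ref{le2} give
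\begin{align*}
\big\|\Delta_{A'_y}\,\bar r_{A''_y}\big\|_{Q/(i+1)}
&\le\|\Delta_{A'_y}\|_{Q/i}\cdot\|\bar r_{A''_y}\|_Q\\
&\le2\cdot(5K^\theta)^{i-1}\cdot2^{-J}\big(\mu(A'_y)\mu(A''_y)\big)^{-\theta},
\end{align*}
and the second term in (\ref{eq7}) has the same bound. From (\ref{eq7}),
(\ref{eq6}) and (\ref{eq4}) we get
\[
\|\Delta_A\|_{Q/(i+1)}
\le\big(4\cdot(5K^\theta)^{i-1}+1\big)\cdot2^{-J}\cdot K^\theta\mu(A)^{-\theta},
\]
which implies (\ref{eq8}).

The \emph{fourth step} completes the proof. Let $A$ be a cell of $[n]$. Since
$r_A\ge\tilde r_A\ge\bar r_A-\Delta_A$, it follows from (\ref{eq3}), Lemma
\ref{le2} and (\ref{eq8}) that
\[
\PROB\{(Z_1,\dots,Z_n)\in A\}\ge\mu(A)\,(1-\EXP\Delta_A)
\ge\mu(A)-(5K^\theta)^H\,2^{-J}\mu(A)^{1-\theta}.
\]
The set $\{z:\Phi(z)\in F\}$ is the disjoint union of the at most $K$ sets
\[
A_{[n]}\big((w_0,\dots,w_{E-1}),(w_1,\dots,w_E)\big)
\qquad(w_1,\dots,w_{E-1}\in\{0,1\}^S,\ w_E\in F).
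\]
For these sets, $\sum\mu(A)^{1-\theta}\le K^\theta$ by concavity. Summation yields
\[
\PROB\{\Phi(Z_1,\dots,Z_n)\in F\}
\ge\PROB\{\Phi(U_1,\dots,U_n)\in F\}-(5K^\theta)^{H+1}\,2^{-J}.
\]
The same inequality for the complement of $F$ gives the corresponding upper bound.
Finally, $(5K^\theta)^{H+1}\le2^{3Q+Q\theta ES}$.
\eop

\subsection{Proof of Theorem \ref{th2}}

For the lower bound we realize the observations (\ref{eq1}) as labelled images,
and then arrange that the $a_t$ have limited independence.

\subsubsection{A family of hierarchical max-pooling models}

A window consists of $k=4^{l-1}$ disjoint \emph{blocks} of $2\times2$ pixels, which
are the arguments of the functions at the first level. We number them
$1,\dots,k$. For a set $\Sigma$, a table $s=(s_{j,i})\in\Sigma^{k\times N}$ and
$T=(i_1,\dots,i_k)\in[N]^k$ we write
\[
s_T=(s_{1,i_1},\dots,s_{k,i_k})\in\Sigma^k .
\]

\begin{lemma}
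\label{le3}
There is a constant $C_0=C_0(p)$ such that the following holds for $C\ge C_0$. Let
$m,N,D\in\N$, let $\Sigma$ have $q$ elements, and let $\iota:\Sigma^k\to\A$ be any
map. Assume $d_1,d_2\ge 2^l$ and
\[
Nq+1\le m^4,\qquad q^k\le\frac{d}{4^{l+3}},\qquad0<\epsilon\le\frac{m^{-p}}{4k}.
\]
Then there are images $x(T,z)$ $(T\in[N]^k,\ z\in\{-1,1\}^D)$ with the following
property. For every $s\in\Sigma^{k\times N}$, some function $\eta_s$ in the model of
Definition \ref{de2} satisfies
\begin{equation}
\label{eq9}
\eta_s(x(T,z))=\frac{1+\epsilon\cdot z[\iota(s_T)]}{2}
\qquad\text{for all }T\text{ and }z.
\end{equation}
\end{lemma}

\head{Proof.}
We first construct $\eta_s$. Fix infinitely differentiable, compactly supported
functions $\chi,\psi:\R^4\to[0,1]$ and $\tau:\R\to[0,1]$ such that
\begin{itemize}
\item $\chi=1$ on $[1/2,1]^4$ and $\chi$ is supported in $(0,2)^4$,
\item $\psi(0)=1$ and $\psi$ is supported in $(-1/4,1/4)^4$,
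\item $\tau(y)=y$ for $y\in[1/4,3/4]$.
\end{itemize}
Divide $[1/2,1]^4$ into $m^4$ cubes of side $1/(2m)$. Among their centers choose
distinct points $\xi_0$ and $\xi_{i,b}$ $(i\in[N],\ b\in\Sigma)$. For $j\in[k]$ set
\[
v_j(\xi_0)=-\frac\epsilon2,\qquad
v_j(\xi_{i,b})=\frac\epsilon2-k\epsilon\cdot1_{\{b\ne s_{j,i}\}},
\]
and, with the sum running over the chosen points,
\[
g_j(y)=\frac14+\frac14\chi(y)+\sum_\xi v_j(\xi)\,\psi(m(y-\xi)).
\]
The terms of the sum have disjoint supports in $[1/2,1]^4$, and
$|v_j(\xi)|\le m^{-p}/4$. Hence $1/4\le g_j\le(1+\epsilon)/2\le3/4$ and
$g_j(\xi)=1/2+v_j(\xi)$. Moreover, $g_j(y)=1/4$ if some component of $y$ is zero.

With $r=\lceil p\rceil-1$, the derivatives of order $r$ of the sum are
$O(m^{r-p})$ and have Lipschitz constant $O(m^{r+1-p})$. Their H\"older constant for
the exponent $p-r$ is therefore bounded in terms of $p$ alone. So, if $C_0(p)$ is
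large enough, $\mathcal G$ contains all $g_j$ and also the function
$y\mapsto\tau((y^{(1)}+\dots+y^{(4)})/4)$. We use $g_j$ for block $j$ and the latter
function at all higher levels. All intermediate values lie in $[1/4,3/4]$, so the
resulting hierarchical function is
\[
f=\frac1k\sum_{j=1}^kg_j(\text{block }j).
\]
Let $\eta_s$ be its maximum over all windows.

Next we construct the images. Call a window a \emph{slot} if both coordinates of
its first pixel are congruent to $1$ modulo $2^l+1$. Neighbouring slots are
separated by one row or column. The number of slots is
\[
\left\lfloor\frac{d_1+1}{2^l+1}\right\rfloor\cdot
\left\lfloor\frac{d_2+1}{2^l+1}\right\rfloor\ge\frac{d}{4^{l+2}}\ge q^k+1 .
\]
Reserve one slot as a reference slot and one slot for each
$\mathbf b=(b_1,\dots,b_k)\in\Sigma^k$. For $T=(i_1,\dots,i_k)$ the image $x(T,z)$ is
defined as follows. Every block of the reference slot equals $\xi_0$. If
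$z[\iota(\mathbf b)]=1$, the slot of $\mathbf b$ is filled: its block $j$ equals
$\xi_{i_j,b_j}$ for $j\in[k]$. All other pixels are zero.

On the reference slot $f$ equals $(1-\epsilon)/2$. On the filled slot of $\mathbf b$ it
equals
\[
\frac{1+\epsilon}{2}-\epsilon\cdot\big|\{j:b_j\ne s_{j,i_j}\}\big| .
\]
Every other window contains a zero pixel, and there
$f\le(1+\epsilon)/2-1/(4k)\le(1-\epsilon)/2$. Hence the maximum is $(1+\epsilon)/2$ if
the slot of $s_T$ is filled, and $(1-\epsilon)/2$ otherwise. This is (\ref{eq9}).
\eop

Let $T$ and $R$ be independent and uniformly distributed on $[N]^k$ and
$\{-1,1\}^D$. Set $X=x(T,R)$ and let $\PROB\{Y=1\mid T,R\}=\eta_s(X)$. We denote the
distribution of $(X,Y)$ by $\PROB_s$. It belongs to $\mathcal P$, and its Bayes error
is $(1-\epsilon)/2$. By (\ref{eq9}), the vector $Z=Y\cdot R$ satisfies
\begin{equation}
\label{eq10}
X=x(T,Y\cdot Z),\qquad
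\PROB\{Y=y,\,Z=z\mid T\}=\frac12\cdot2^{-D}\big(1+\epsilon\cdot z[\iota(s_T)]\big).
\end{equation}
Thus the law of $(T,Y)$ does not depend on $s$, and given $(T,Y)$ the vector $Z$ has
the law (\ref{eq1}) with $a=\iota(s_T)$.

\subsubsection{Limited independence}

The next lemma uses the familiar idea of obtaining independence from the expansion
of a random hypergraph (cf.\ Siegel (2004)). A Vandermonde matrix allows us to
extract almost $k$ symbols from each hyperedge.

\begin{lemma}
\label{le4}
Let $q\ge k$ be a prime power and let $u\in[k]$. Let $G$ be the $(k-u+1)\times k$
matrix with columns $(1,\gamma_j,\dots,\gamma_j^{k-u})^\top$, where
$\gamma_1,\dots,\gamma_k\in\mathbb F_q$ are distinct. Let $T_1,\dots,T_{n+1}$ be uniformly
distributed on $[N]^k$ and let $s$ be uniformly distributed on
$\mathbb F_q^{k\times N}$, all independent. Let $L\in\N$ satisfy
\[
L\le N\cdot\big(3\cdot2^k(n+1)\big)^{-2/u}.
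\]
Then there is an event of probability at least $1/2$, determined by
$T_1,\dots,T_{n+1}$, on which the following holds. Conditionally on
$T_1,\dots,T_{n+1}$, the vectors $Gs_{T_1},\dots,Gs_{T_{n+1}}$ are $L$-wise independent
and uniformly distributed on $\mathbb F_q^{k-u+1}$.
\end{lemma}

\head{Proof.}
A surjective linear map takes the uniform distribution to the uniform
distribution. If the conclusion fails, there are therefore a set $V\subseteq[n+1]$
with $1\le|V|\le L$ and nonzero vectors $\lambda_t$ $(t\in V)$ such that
\begin{equation}
\label{eq11}
\sum_{t\in V}\lambda_t^\top G\,s_{T_t}=0\qquad\text{for all }s .
\end{equation}
The entries of $\lambda_t^\top G$ are the values of a nonzero polynomial of degree at
most $k-u$ at $k$ distinct points. So at least $u$ of them are nonzero.

Call $(t,j)\in V\times[k]$ \emph{shared} if $T_t^{(j)}=T_{t'}^{(j)}$ for some
$t'\in V\setminus\{t\}$, and \emph{repeated} if this holds for some $t'\in V$ with
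$t'<t$. If the $j$-th entry of $\lambda_t^\top G$ is nonzero, then $(t,j)$ is shared,
since otherwise the corresponding entry of $s$ could not cancel in (\ref{eq11}).
Hence at least $u|V|$ pairs are shared, and at least $u|V|/2$ pairs are repeated.

Fix $V$ and reveal the $T_t^{(j)}$ in increasing order of $t$. Given the past, each
pair is repeated with probability at most $L/N\le1$. We take a union bound over
$v=|V|$, over $V$ and over the set of repeated pairs. The probability of failure is
at most
\[
\sum_{v=1}^L(n+1)^v\cdot2^{kv}\cdot\left(\frac LN\right)^{uv/2}
\le\sum_{v\ge1}3^{-v}=\frac12 .
\]
\eop

\subsubsection{Proof of part a)}

The \emph{first step} is the choice of the parameters. Set
\[
u=2^{l-1},\qquad\lambda=\log(nd)\ge1,\qquad Q=2\lceil\log_2(n+1)\rceil .
\]
Then $k=u^2$ and $\Lambda=n^{2/u}d^{1/u}\lambda^4$. Let $q$ be the largest power of two
with $q^k\le d/4^{l+3}$. Since $d\ge d_0$ and $k$ is a power of two,
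\begin{equation}
\label{eq12}
k\le q\le d^{1/k}\qquad\text{and}\qquad q^k\ge c_5\,d .
\end{equation}
Set $D=q^{k-u+1}/2$. As $q^u\le d^{1/u}$, we have
\begin{equation}
\label{eq13}
\frac{c_5}{2}\cdot q\cdot d^{1-1/u}\le D\le d .
\end{equation}
For a constant $B\ge2$, which will be chosen below, set
\begin{gather*}
m=\left\lceil B\cdot\max\left\{(\Lambda n_*)^{\frac1{2p+4}},\Lambda^{\frac14}\right\}\right\rceil,
\qquad\epsilon=\frac{m^{-p}}{4k},
\qquad N=\left\lfloor\frac{m^4-1}{q}\right\rfloor,\\
J=\left\lfloor\frac{N}{Q\cdot(3\cdot2^k(n+1))^{2/u}}\right\rfloor,
\qquad J_0=\frac{m^4}{q\,n^{2/u}\lambda}.
\end{gather*}
The constants $c_6,\dots,c_8$ below do not depend on $B$. From
$m^4\ge B^4\Lambda\ge B^4q\,n^{2/u}\lambda^4$ we get $N\ge m^4/(2q)$ and
$J_0\ge B^4\lambda^3$. For large $B$ it follows that
\[
J\ge c_6\,J_0\ge1 .
\]
Since $m^p\ge m\ge B\,n^{1/(2u)}$, we also have $\epsilon\le1/(4Q^2)$ for large $B$.
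Next, (\ref{eq13}) and $m^{2p+4}\ge B^4\Lambda n_*$ imply
\[
\frac{64\,Q^3\epsilon^2\,n_*\,d}{D}
\le c_7\,\frac{\lambda^3\,n_*\,d^{1/u}}{m^{2p}\,q}
\le c_7\,\frac{\lambda^3\,m^4\,d^{1/u}}{B^4\Lambda\,q}
=\frac{c_7\,J_0}{B^4}.
\]
Finally, $m/B$ is bounded by a fixed power of $nd$, so
\[
3Q+\log_2\frac4\epsilon\le c_8\,(\lambda+\log B)\le\frac{2c_8\,J_0}{B^3}.
\]
We can therefore fix $B$, depending only on $p$ and $l$, so large that all these
estimates hold and
\begin{equation}
\label{eq14}
2^{-J+3Q+64\,Q^3\epsilon^2n_*d/D}\le\frac\epsilon4 .
\end{equation}

The \emph{second step} is the reduction to Theorem \ref{th1}. The set
$\mathbb F_q^{k-u+1}$ has $2D$ elements, so we may identify it with $\A$. Apply Lemma
\ref{le3} with $\Sigma=\mathbb F_q$ and $\iota(\mathbf b)=G\mathbf b$, where $G$ is the
matrix of Lemma \ref{le4}. Draw $s$ uniformly. Given $s$, draw independent triples
$(T_t,Y_t,Z_t)$, $t\in[n+1]$, as in (\ref{eq10}), and set $X_t=x(T_t,Y_tZ_t)$. The pair
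$(X_{n+1},Y_{n+1})$ plays the role of $(X,Y)$.

Let $\hat C_n$ be an $(E,S)$-classifier. Let $\mathcal E$ be the event of Lemma
\ref{le4} for $L=QJ$. Condition on $\omega$ and on all $(T_t,Y_t)$, and assume that
$\mathcal E$ occurs. These variables are independent of $s$. Hence the
$a_t=\iota(s_{T_t})$ and the $Z_t$ satisfy the assumptions of Theorem \ref{th1}, with
$n+1$ in place of $n$.

Under this conditioning, $(X_t,Y_t)$ is a fixed function of $Z_t$. The indicator of
the event $\{\hat C_n(X_{n+1})\ne Y_{n+1}\}$ can therefore be computed by an
$(E,S)$-procedure on $(Z_1,\dots,Z_{n+1})$. This procedure runs the training and
ignores $Z_{n+1}$ until its very last step, in which it writes the indicator into the
state. The same indicator can also be computed by a $(1,(n+1)D)$-procedure which
stores its entire input. We apply Theorem \ref{th1} to whichever of the two has the
smaller product of epochs and bits. This product is
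\[
\min\{ES,(n+1)D\}\le2\,n_*\,d .
\]
By (\ref{eq14}), the conditional probability of misclassification changes by at most
$\epsilon/4$ if every $Z_t$ is replaced by $U_t$.

The \emph{third step} evaluates the risk. After the replacement, the test image is
$x(T_{n+1},Y_{n+1}U_{n+1})$, and $Y_{n+1}U_{n+1}$ is independent of $Y_{n+1}$. Averaged over
the labels, the probability of misclassification is then exactly $1/2$. For the
original data we conclude that
\[
\PROB\{\hat C_n(X_{n+1})\ne Y_{n+1}\mid T_1,\dots,T_{n+1}\}\ge\frac12-\frac\epsilon4
\qquad\text{on }\mathcal E .
\]
By (\ref{eq9}), the left-hand side is at least the Bayes error $(1-\epsilon)/2$ on the
complement of $\mathcal E$ as well. The excess risk under $\PROB_s$, averaged over $s$,
is thus at least $\PROB\{\mathcal E\}\cdot\epsilon/4\ge\epsilon/8$. So
$\Risk(n,E,S)\ge m^{-p}/(32k)$, and the assertion follows from the definition of $m$.
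\eop

\subsubsection{Proof of parts b) and c)}

The argument is standard. The Taylor polynomial of order $\lceil p\rceil-1$ of any
$g\in\mathcal G$ at any point is bounded, on the unit ball around that point, in terms
of $p$ and $C$. Hence the derivatives of $g$ up to this order are uniformly bounded.
Since $p\ge1$, the functions in $\mathcal G$ have a common Lipschitz constant. By
Kolmogorov and Tikhomirov (1961), for $0<\delta\le1$ the set $\mathcal G$ contains a
$\delta$-net for the supremum norm on $[0,1]^4$ with at most $\exp(c_9\,\delta^{-4/p})$
elements.

A function $\eta$ in the model is built from fewer than $4^l$ functions of
$\mathcal G$, and a maximum is $1$-Lipschitz for the supremum norm. Induction on the
level gives two consequences, with constants which do not depend on $d$. First,
\begin{equation}
\label{eq15}
|\eta(x)-\eta(x')|\le c_{10}\,\|x-x'\|_\infty .
\end{equation}
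Second, there is a set $\mathcal N_\delta$ of $[0,1]$-valued functions with
$\log|\mathcal N_\delta|\le c_{11}\,\delta^{-4/p}$ which approximates every $\eta$ in the
model uniformly to within $c_{12}\,\delta$. For $\delta\ge1/n$ we may assume that all
values of these functions are multiples of $1/n$.

Let $\tilde x$ be the image $x$ rounded to $\lceil\log_2n\rceil$ bits per pixel, so that
$\|x-\tilde x\|_\infty\le1/n$. For $\nu\in[n]$ set $\delta=\nu^{-p/(2p+4)}\ge1/n$, and let
$\hat h$ minimize
\begin{equation}
\label{eq16}
\sum_{t=1}^\nu\Big(h(\tilde X_t)-\frac{Y_t+1}{2}\Big)^2
\end{equation}
over $h\in\mathcal N_\delta$. The regression function of this problem is
$\tilde\eta(\tilde X)=\EXP\{\eta(X)\mid\tilde X\}$. By (\ref{eq15}) it differs from both
$\eta(\tilde X)$ and $\eta(X)$ by at most $2c_{10}/n$. The oracle inequality for least
squares over a finite set of bounded functions (Gy\"orfi et al.\ (2002), Theorem 7.1)
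states that
\[
\EXP|\hat h(\tilde X)-\tilde\eta(\tilde X)|^2
\le2\min_{h\in\mathcal N_\delta}\EXP|h(\tilde X)-\tilde\eta(\tilde X)|^2
+c_{13}\,\frac{1+\log|\mathcal N_\delta|}{\nu}.
\]
The right-hand side is at most $c_{14}\,\delta^2$. The rule which predicts $1$ exactly
when $\hat h(\tilde x)\ge1/2$ therefore has excess risk at most
\[
2\,\EXP|\hat h(\tilde X)-\eta(X)|\le c_{15}\,\nu^{-p/(2p+4)} .
\]

For b), store the first
$\nu=\min\{n,\lfloor S/(d\lceil\log_2n\rceil+1)\rfloor\}$ rounded observations and let
$\Gamma$ compute this rule. If $\nu=0$, the assertion is trivial for large $c_2$.

For c), take $\nu=n$ and use one epoch for each $h\in\mathcal N_\delta$ to evaluate
(\ref{eq16}). The partial sums are multiples of $n^{-2}$ in $[0,n]$. It suffices to keep
the current sum, the smallest completed sum and the index of its function. This takes
$O(\log n+\log|\mathcal N_\delta|)=O(n^{4/(2p+4)})$ bits.
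\eop

\subsubsection{Proof of Corollary \ref{co1}}

We have $\Lambda\le n^{\gamma+o(1)}$, where $\gamma=(2+\alpha)/2^{l-1}$ satisfies
$\gamma<\delta$ and $\gamma p/4<p/(2p+4)$. For large $n$ the assumed bound on the risk is
thus smaller than $c_1\Lambda^{-p/4}$. Theorem \ref{th2} a) now forces
$\Lambda n_*\ge n^{1-o(1)}$, and hence $E_nS_n/d\ge n^{1-\gamma-o(1)}\ge n^{1-\delta}$ for
large $n$. The converse is Theorem \ref{th2} b).
\eop

\subsection{Proof of Theorem \ref{th3}}

Lemma \ref{le3} reduces the theorem to a hide-and-seek problem. Communication bounds
for such problems are known (Shamir (2014), Braverman et al.\ (2016)). We include a
short proof of the one we need.

Choose $q$ as in (\ref{eq12}) and set
\[
N=1,\qquad m=\lceil(2q)^{1/4}\rceil,\qquad D=\frac{q^k}2,\qquad
\epsilon=\min\left\{\frac{m^{-p}}{4k},\ \frac14\sqrt{\frac{D}{t_nS}}\right\}.
\]
Apply Lemma \ref{le3} with a bijection $\iota:\Sigma^k\to\A$. Now $T$ is constant, so all
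observations share one value $a=\iota(s_T)$. We draw it uniformly from $\A$ and write
$\EXP_a$ for the average over it. Condition on $\omega$ and $Y_1,\dots,Y_n$, which are
independent of $a$.

Let $\mathbf w=(w_1,\dots,w_{t_n})$ be the sequence of states. Denote its law by $p_a$ if
the $Z_t$ follow (\ref{eq10}), and by $p_0$ if they are replaced by the $U_t$. The
sequence $\mathbf w$ determines which observation is read in each step. The inputs which
produce $\mathbf w$ therefore form a product set $A_1\times\dots\times A_n$. If it is
nonempty, set $b_t=\EXP\{U_t\mid U_t\in A_t\}$. Then
\[
p_0(\mathbf w)=\prod_{t=1}^n\mu(A_t),\qquad
\frac{p_{(\sigma,i)}(\mathbf w)}{p_0(\mathbf w)}=\prod_{t=1}^n\big(1+\epsilon\sigma b_t^{(i)}\big).
\]
Inequality (\ref{eq2}) for $h=1_{A_t}/\mu(A_t)$ gives
$\|b_t\|^2\le2\log(1/\mu(A_t))$. Since $-\frac12\log(1-y)\le y$ for $0\le y\le1/2$,
\[
\EXP_a\log\frac{p_0(\mathbf w)}{p_a(\mathbf w)}
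=-\frac1{2D}\sum_{t=1}^n\sum_{i=1}^D\log\big(1-\epsilon^2(b_t^{(i)})^2\big)
\le\frac{2\epsilon^2}{D}\log\frac1{p_0(\mathbf w)} .
\]
The entropy of $p_0$ is at most $t_nS$. Averaging with respect to $p_0$ shows that the
mean Kullback--Leibler divergence of $p_0$ from $p_a$ is at most
$2\epsilon^2t_nS/D\le1/8$. By the inequalities of Pinsker and Jensen, the mean total
variation distance between $p_0$ and $p_a$ is at most $1/4$.

By (\ref{eq9}), the excess risk given $\mathbf w$ and $a$ equals
$\epsilon\cdot e(\mathbf w,a)$, where
\[
e(\mathbf w,a)=\PROB\{\Gamma(w_{t_n},x(T,R))\ne R[a]\}\in[0,1]
\]
and the probability refers to $R$ alone. Changing the sign in $a$ turns
$e(\mathbf w,a)$ into $1-e(\mathbf w,a)$, so $\EXP_a\,e(\mathbf w,a)=1/2$ for every
$\mathbf w$. Consequently
\[
\EXP_a\sum_{\mathbf w}p_a(\mathbf w)\,e(\mathbf w,a)
\ge\EXP_a\sum_{\mathbf w}p_0(\mathbf w)\,e(\mathbf w,a)-\frac14=\frac14 .
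\]
After averaging over $\omega$ and the labels, we see that the excess risk is at least
$\epsilon/4$ for some $s$. By (\ref{eq12}) we have $D\ge c_5\,d/2$ and
$m\le c_{16}\,d^{1/4^l}$, which proves the theorem.
\eop

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahlswede, R., and G\'acs, P. (1976). Spreading of sets in product spaces and
hypercontraction of the Markov operator. \emph{Annals of Probability} 4.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016).
Communication lower bounds for statistical estimation problems via a distributed
data processing inequality. \emph{STOC}.

Brown, G., Bun, M., and Smith, A. (2022). Strong memory lower bounds for learning
natural models. \emph{COLT}. arXiv:2206.04743.

Bubeck, S., and Sellke, M. (2021). A universal law of robustness via isoperimetry.
\emph{NeurIPS}.

Dagan, Y., and Shamir, O. (2018). Detecting correlations with little memory and
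communication. \emph{COLT}.

Dudeja, R., and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA
and related problems via communication complexity. \emph{Annals of Statistics} 52.
arXiv:2204.07526.

Forbes, M. A., and Kelley, Z. (2018). Pseudorandom generators for read-once
branching programs, in any order. \emph{FOCS}.

Garg, S., Kothari, P. K., Liu, P., and Raz, R. (2021). Memory-sample lower bounds
for learning parity with noise. \emph{RANDOM}.

Garg, S., Raz, R., and Tal, A. (2019). Time-space lower bounds for two-pass
learning. \emph{CCC}.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A
Distribution-Free Theory of Nonparametric Regression}. Springer.

Haramaty, E., Lee, C. H., and Viola, E. (2018). Bounded independence plus noise
fools products. \emph{SIAM Journal on Computing} 47.

Kapralov, M., and Krachun, D. (2019). An optimal space lower bound for
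approximating MAX-CUT. \emph{STOC}.

Kohler, M., Krzy\.zak, A., and S\"anger, A. (2024). Learning of deep convolutional
network image classifiers via stochastic gradient descent and over-parametrization.
arXiv:2404.07128.

Kohler, M., Krzy\.zak, A., and Walter, B. (2022). On the rate of convergence of image
classifiers based on convolutional neural networks. \emph{Annals of the Institute of
Statistical Mathematics} 74. arXiv:2003.01526.

Kohler, M., Krzy\.zak, A., and Walter, B. (2024). Analysis of the rate of convergence
of an over-parametrized convolutional neural network image classifier learned by
gradient descent. arXiv:2405.07619.

Kohler, M., and Langer, S. (2025). Statistical theory for image classification using
deep convolutional neural networks with cross-entropy loss under the hierarchical
max-pooling model. \emph{Journal of Statistical Planning and Inference}.
arXiv:2011.13602.

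Kol, G., Raz, R., and Tal, A. (2017). Time-space hardness of learning sparse
parities. \emph{STOC}.

Kolmogorov, A. N., and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and
$\varepsilon$-capacity of sets in functional spaces. \emph{American Mathematical
Society Translations, Series 2}, 17.

Lyu, X., Tal, A., Wu, H., and Yang, J. (2023). Tight time-space lower bounds for
constant-pass learning. \emph{FOCS}.

Nisan, N. (1992). Pseudorandom generators for space-bounded computation.
\emph{Combinatorica} 12.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University
Press.

Quan, M., and Lin, Z. (2024). Optimal one-pass nonparametric estimation under memory
constraint. \emph{Journal of the American Statistical Association}.
arXiv:2208.08668.

Raz, R. (2018). Fast learning requires good memory: a time-space lower bound for
parity learning. \emph{Journal of the ACM} 66.

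Shamir, O. (2014). Fundamental limits of online and distributed algorithms for
statistical learning and estimation. \emph{NIPS}. arXiv:1311.3494.

Siegel, A. (2004). On universal classes of extremely random constant-time hash
functions. \emph{SIAM Journal on Computing} 33.

Yang, Y. (1999). Minimax nonparametric classification, Part I: Rates of convergence.
\emph{IEEE Transactions on Information Theory} 45.

[P1] Parity learning beyond constant passes. Preprint, arXiv:2612.46031.

[P2] An optimal memory lower bound for learning parity with noise. Preprint,
arXiv:2612.49123.

[P3] Sample--memory tradeoffs for one-pass learning with noisy labels. Preprint,
arXiv:2612.50783.
\par\endgroup

\end{document}
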